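\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbb A}
\newcommand{\D}{\mathbb D}
\newcommand{\id}{\mathrm{id}}
\newcommand{\p}{\partial}
\newcommand{\Mint}{M^{\mathrm{int}}}

\title{Linear Inversion and Range of Non-Abelian X-Ray Transforms\\ on Simple Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M$ be a simple surface and $\Phi$ a smooth matrix field on $M$, of any size. We give an inversion formula for the non-linear map taking $\Phi$ to its scattering data $C_\Phi$. At each interior point $x$, the value $\Phi(x)$ is a weighted backprojection of any solution of a \emph{linear} system on the boundary of the unit circle bundle, whose coefficients are the data themselves.

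The same boundary equation describes the range. A smooth $U(n)$-valued function satisfying elementary compatibility conditions is the scattering data of a unitary connection and a skew-Hermitian field if and only if the associated boundary operator has closed range. The connection can be taken to be zero exactly when the linear systems are solvable.

For noisy measurements along $N$ random geodesics, as in polarimetric neutron tomography, the formula yields a linear least squares procedure that needs no initial guess. For any $\eta<1/2$ it can be tuned to recover every smooth field at rate $N^{-\eta}$ in $L^2(M)$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Inverting non-Abelian X-ray transforms}

Let $(M,g)$ be a \emph{simple} surface: a compact oriented Riemannian surface with strictly convex boundary, no trapped geodesics and no conjugate points. Given a smooth field $\Phi:M\to\C^{n\times n}$ and a unit speed geodesic $\gamma:[0,T]\to M$ joining boundary points, solve
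\[
\dot U+\Phi(\gamma(t))U=0,\qquad U(T)=\id,
\]
and record $C_\Phi(\gamma)=U(0)$. The function $C_\Phi$ is the \emph{scattering data}, or \emph{non-Abelian X-ray transform}, of $\Phi$. For $n=1$ its logarithm is the usual X-ray transform. For $n\ge2$ a logarithm no longer linearises the problem. Uniqueness is nevertheless known.

\begin{Theorem}[\cite{PSU12} for skew-Hermitian fields, \cite{PS} in general]
On a simple surface, a smooth field $\Phi$ is determined by $C_\Phi$.
\end{Theorem}

Two questions remain. The first is how to compute $\Phi$. In the Euclidean plane Novikov \cite{No} gave a reconstruction by Riemann--Hilbert problems under a smallness assumption. Eskin \cite{E} removed that assumption from the uniqueness theorem for compactly supported fields. Gupta and Novikov \cite{GN} have a layer stripping method for Euclidean fields that are constant on the cells of a lattice and obey a known bound. To our knowledge there has been no inversion formula for large smooth fields, even in the flat disc. The lack of one is the reason that Monard, Nickl and Paternain \cite{MNP} give for their Bayesian approach. They prove that a posterior mean is consistent, and approximate it by a Markov chain. On the flat disc, Bohr and Nickl \cite{BN} obtained polynomial time guarantees for posterior sampling, provided a good initial guess is available.

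The second question is how to recognise scattering data. Bohr and Paternain \cite{BP} parametrised the range: in the unitary case each element arises from an auxiliary Hermitian metric and a boundary gauge, through a Birkhoff factorisation. To decide in this way whether a given function lies in the range, one has to find the auxiliary objects, and this is again a non-linear problem.

This article answers both questions with one linear equation,
\begin{equation}\label{eq:basic}
k=C\,(k\circ\alpha).
\end{equation}
The unknown $k$ is a function of a boundary point and a direction, and $\alpha$ exchanges the two ends of each geodesic. We ask that the Fourier series of $k$ in the direction variable be one-sided. Informally, our results are as follows.

\begin{Theorem}
Let $(M,g)$ be simple.

(a) For every smooth $\Phi$ and every interior point $x$, the matrix $\Phi(x)$ is an explicit integral of two normalised one-sided solutions of \eqref{eq:basic}, with $C=C_\Phi$, that agree at the exit points of the geodesics through $x$.

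(b) A smooth $U(n)$-valued function $C$, subject to elementary compatibility conditions, is the scattering data of a unitary connection together with a skew-Hermitian field if and only if $k\mapsto k-C(k\circ\alpha)$ has closed range on one-sided $L^2$ functions.
\end{Theorem}

The precise statements are Theorems \ref{thm:inv} and \ref{thm:range}. Theorems \ref{thm:stab} and \ref{thm:stat} show that the formula in (a) tolerates noise. The main earlier result used in the proofs is the existence of matrix holomorphic integrating factors \cite{BP}. These factors depend on the unknown field and do not appear in the reconstruction.

\subsection{Neutron tomography and phase wrapping}

In polarimetric neutron tomography $M$ is the flat disc, $\Phi$ takes values in $\mathfrak{so}(3)$ and represents a magnetic field, and $C_\Phi$ records how the spin of a neutron rotates along each line. A strong field turns the spin through many full revolutions. This is known as phase wrapping, and it can defeat the Newton-type method of \cite{DLS}, which is built on the linearisation at $\Phi=0$. The equations solved here are linear at every field strength, and no logarithm of the data is taken. They are written out for the disc in Section \ref{sec:alg}.

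\subsection{The observation model}\label{sec:obs}

For noisy data we use the model of \cite{MNP}. Geodesics are labelled by their initial conditions, which form the influx boundary $\p_+SM$ defined below. Let $Z_1,\dots,Z_N$ be independent and uniformly distributed on $\p_+SM$. For a real matrix field $\Phi$ one observes the $Z_i$ together with
\begin{equation}\label{eq:model}
Y_i=C_\Phi(Z_i)+\mathcal E_i,\qquad i=1,\dots,N.
\end{equation}
The entries of the matrices $\mathcal E_i$ are independent $N(0,\sigma^2)$ variables, independent of the $Z_i$. We write $P_\Phi^N$ for the law of the observations.

\subsection{Geometric setting and notation}

Let $SM$ be the unit circle bundle, with fibres $S_x$ and fibre length element $dv$. Let $\varphi_t$ be the geodesic flow, $X$ its generator, $V$ the generator of fibre rotations, and $X_\perp=[X,V]$. The exit time from $M$ is $\tau(x,v)$. On the torus $\p SM$, with its area element $d\Sigma^2$, let $\mu(x,v)$ be the component of $v$ along the inward normal. Put
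\[
\p_\pm SM=\{\pm\mu\ge0\},\qquad \p_0SM=\{\mu=0\}.
\]
The \emph{scattering relation} $\alpha:\p SM\to\p SM$ exchanges the two ends of each orbit and fixes $\p_0SM$. For a function $h$ on $\p SM$ we set
\[
Rh(x,v)=h\big(\varphi_{\tau(x,v)}(x,v)\big),\qquad R_xh=Rh|_{S_x}.
\]
Thus $R_xh$ lists the values of $h$ where the geodesics from $x$ leave $M$.

Fix global isothermal coordinates, $g=e^{2\varrho}|dz|^2$. Let $\theta$ be the angle of $v$ and $\lambda=e^{i\theta}$. A function on $SM$ or $\p SM$ has a Fourier series $u=\sum u_k$ with $Vu_k=iku_k$. We write $\Pi_{<k}$, $\Pi_{\ge k}$ and so on for the projections onto the indicated modes. The spaces $\Omega_k$ and $\Omega_{\ge k}$ consist of the smooth functions on $SM$ having only those modes; their values may be scalars, vectors or matrices. We call $u$ \emph{holomorphic} if $\Pi_{<0}u=0$, and \emph{antiholomorphic} if $\Pi_{>0}u=0$. Matrices carry the Frobenius norm.

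For $\A\in C^\infty(SM,\C^{n\times n})$ let $U_\A$ solve $(X+\A)U_\A=0$ with $U_\A=\id$ on $\p_-SM$, and put $C_\A=U_\A|_{\p_+SM}$. We extend $C_\A$ to $\p SM$ by $C_\A\circ\alpha=C_\A^{-1}$. A \emph{pair} is an attenuation $\A(x,v)=A_x(v)+\Phi(x)$, where $A$ is a smooth matrix $1$-form. Equivalently, $\A$ has only the modes $-1,0,1$. A pair is \emph{unitary} if $\A^*=-\A$.

\section{Results for the deterministic problem}

For an integer $s\ge3$, let $H^s_+$ and $H^s_-$ be the subspaces of $H^s(\p SM,\C^{n\times n})$ with only strictly positive and only strictly negative modes. Given $C$ and $x\in\Mint$, consider the following linear system for $(h_+,h_-)\in H^s_+\times H^s_-$:
\begin{equation}\label{eq:L}
\begin{aligned}
h_\pm-C\,(h_\pm\circ\alpha)&=C-\id &&\text{on }\p_+SM,\\
R_xh_+&=R_xh_- &&\text{on }S_x.
\end{aligned}
\end{equation}
The first line says that $\id+h_\pm$ solve \eqref{eq:basic}.

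\begin{Theorem}[Inversion formula]\label{thm:inv}
Let $(M,g)$ be a simple surface, $\Phi\in C^\infty(M,\C^{n\times n})$, $C=C_\Phi$ and $x\in\Mint$. Then \eqref{eq:L} has a smooth solution. Every solution in $H^s_+\times H^s_-$ satisfies
\begin{equation}\label{eq:U}
\id+R_xh_\pm=U_\Phi(x,\cdot)^{-1}
\end{equation}
and
\begin{equation}\label{eq:FBP}
\Phi(x)=\frac{i}{4\pi}\int_{S_x}(\id+Rh_+)^{-1}\,X_\perp R(h_+-h_-)\,dv .
\end{equation}
\end{Theorem}

Formula \eqref{eq:FBP} is a filtered backprojection, in which the filtering consists of solving \eqref{eq:L}. That system has many solutions, and they all give the same answer.

The proof has two parts. Solutions of the first line of \eqref{eq:L} are boundary values of solutions $u_\pm$ of the transport equation, and these remain one-sided inside $M$. The second line makes $u_+$ and $u_-$ agree on $S_x$, which forces both to be constant there. For solvability we show that a holomorphic solution can be prescribed on a whole fibre (Proposition \ref{prop:interp}).

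Measured data need not lie in the range, so we replace \eqref{eq:L} by a least squares problem. For any $\widehat C\in H^s(\p_+SM,\C^{n\times n})$ and $\varepsilon>0$ put
\begin{equation}\label{eq:LS}
\begin{split}
\mathcal Q_x(h_+,h_-)={}&\sum_\pm\big\|h_\pm-\widehat C(h_\pm\circ\alpha)-\widehat C+\id\big\|^2_{H^s(\p_+SM)}\\
&+\|R_x(h_+-h_-)\|^2_{L^2(S_x)}+\varepsilon^2\sum_\pm\|h_\pm\|_{H^s(\p SM)}^2 .
\end{split}
\end{equation}
Minimise this strictly convex quadratic over the elements of $H^s_+\times H^s_-$ that are trigonometric polynomials of degree at most $Q$ in boundary arclength and $\theta$. We allow $Q=\infty$, meaning no restriction. Let $\widehat\Phi(x)$ be the right-hand side of \eqref{eq:FBP} at the minimiser, or $0$ if the inverse there fails to exist.

\begin{Theorem}[Perturbed data]\label{thm:stab}
Let $(M,g)$ be simple and $0<\gamma<1$. There is $s_0=s_0(M,g,\gamma)$ with the following property. For every integer $s\ge s_0$, every $\kappa>0$ and every $\Phi\in C^\infty(M,\C^{n\times n})$ there are $c,\varepsilon_0>0$ such that, if
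\[
\|\widehat C-C_\Phi\|_{H^s(\p_+SM)}\le\varepsilon\le\varepsilon_0\quad\text{and}\quad Q\ge\varepsilon^{-\kappa},
\]
then
\[
|\widehat\Phi(x)-\Phi(x)|\le c\,\varepsilon^\gamma\int_{S_x}|R\mu|^{-1}dv\qquad\text{for all }x\in\Mint .
\]
The last integral is continuous on $\Mint$ and belongs to $L^2(M)$.
\end{Theorem}

We turn to the range. Call $C\in C^\infty(\p SM,U(n))$ \emph{admissible} if
\begin{itemize}
\item $C\circ\alpha=C^{-1}$, and $C=\id$ on $\p_0SM$;
\item for $x\in\p M$, the loop traced by $\det C$ along the half circle $S_x\cap\p_+SM$ has winding number zero.
\end{itemize}
The scattering data of a unitary pair are admissible (Section \ref{sec:prelim}). Let $\mathcal H$ be the space of holomorphic elements of $L^2(\p SM,\C^n)$, and define
\[
D_C:\mathcal H\to L^2(\p SM,\C^n),\qquad D_Ch=h-C\,(h\circ\alpha).
\]

\begin{Theorem}[Range]\label{thm:range}
Let $(M,g)$ be a simple surface and let $C$ be admissible.

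(a) $C$ is the scattering data of a smooth unitary pair if and only if $D_C$ has closed range.

(b) $C=C_\Phi$ for some $\Phi\in C^\infty(M,\mathfrak u(n))$ if and only if $D_C$ has closed range and \eqref{eq:L} is solvable for every $x\in\Mint$. If in addition $C$ is real, then $\Phi$ takes values in $\mathfrak{so}(n)$.
\end{Theorem}

The condition in (a) involves only $C$ and $\alpha$. It says that $D_C^*D_C$ has no spectrum in some interval $(0,\delta)$. To prove sufficiency, we use this gap to correct oscillating approximate solutions of \eqref{eq:basic} to exact ones. These generate a holomorphic vector bundle over the twistor space of \cite{BP}, and the pair is read off from that bundle.

\section{Direct inversion of noisy data}

\subsection{Main result}

Boundary arclength and the angle with the normal identify $\p_+SM$ with the product of a circle and an interval, and the law of $Z_i$ with normalised Lebesgue measure. Let $(e_j)$ be the real orthonormal basis formed by products of trigonometric and Legendre polynomials. From the observations \eqref{eq:model} form
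\begin{equation}\label{eq:pilot}
\widehat C_N=\sum_{\deg e_j\le Q}\Big(\frac1N\sum_{i=1}^NY_i\,e_j(Z_i)\Big)e_j .
\end{equation}
Let $\widehat\Phi_N$ be the field that \eqref{eq:LS} and \eqref{eq:FBP} produce from $\widehat C_N$.

\begin{Theorem}\label{thm:stat}
Let $(M,g)$ be simple and $0<\eta<\eta'<1/2$. Fix $\gamma\in(\eta/\eta',1)$, an integer $s\ge s_0(M,g,\gamma)$, and $\kappa>0$ with $(2s+1)\kappa<1/2-\eta'$. Take $\varepsilon=N^{-\eta'}$ and $Q=\lceil N^\kappa\rceil$. Then for every $\Phi_0\in C^\infty(M,\R^{n\times n})$,
\[
P^N_{\Phi_0}\big(\|\widehat\Phi_N-\Phi_0\|_{L^2(M)}>N^{-\eta}\big)\to0\qquad\text{as }N\to\infty .
\]
The same holds for the supremum norm over any compact subset of $\Mint$.
\end{Theorem}

Each value $\widehat\Phi_N(x)$ requires the solution of one positive definite linear system with $O(N^{2\kappa})$ unknowns, and $\kappa$ may be arbitrarily small. The tuning does not depend on $\Phi_0$.

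\subsection{Remarks and discussion}

\begin{Remark}[Scope]
For smooth fields the rate in Theorem \ref{thm:stat} matches that of the posterior mean in \cite{MNP}. The gain is that no sampling, non-convex optimisation or initial guess is needed. We do not treat fields of finite smoothness, and we do not quantify how $c$ and $\varepsilon_0$ in Theorem \ref{thm:stab} depend on $\Phi$. That theorem differs in kind from the stability estimate of \cite{MNP}, which compares two elements of the range: here $\widehat C$ is arbitrary.
\end{Remark}

\begin{Remark}[Origins of the method]
Reducing a non-linear inverse problem to a linear equation at each point goes back to Gelfand and Levitan \cite{GL}. Nachman's boundary integral equation \cite{Na} is a two-dimensional instance. Solutions analytic inside and outside the circle of directions are central in \cite{No,E}. The fact that holomorphicity passes from $\p SM$ to the interior comes from \cite{SU,PSU12}, and Lemma \ref{lem:prop} is a quantitative form of it. Novikov \cite{No} normalises his solutions at spatial infinity and uses smallness to construct them. We normalise them on the fibre over the point being reconstructed, where they always exist.

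Theorem \ref{thm:range} is modelled on the theorem that a compact strictly pseudoconvex CR three-manifold is embeddable exactly when $\bar\p_b$ has closed range \cite{BdM,K}. The device of projecting approximate solutions onto exact ones is taken from that theory.
\end{Remark}

\begin{Remark}[An extremal principle]
For skew-Hermitian $\Phi$ one can dispense with $h_-$. If $h_+$ solves the first line of \eqref{eq:L}, the proof of Theorem \ref{thm:inv} shows that $U_\Phi(\id+Rh_+)-\id$ has only positive modes. Since $U_\Phi$ is unitary, Parseval's identity gives
\[
\|\id+R_xh_+\|_{L^2(S_x)}^2=2\pi n+\|\id+R_xh_+-U_\Phi(x,\cdot)^{-1}\|^2_{L^2(S_x)} .
\]
So $U_\Phi(x,\cdot)^{-1}$ is found by minimising the left-hand side, and the excess over $2\pi n$ is exactly the squared error.
\end{Remark}

\begin{Remark}[Connections]
For a pair $\A$, consider the smooth $\C^n$-valued solutions $k_+$, $k_-$ of \eqref{eq:basic} that are holomorphic and antiholomorphic, respectively, and satisfy $R_xk_+=R_xk_-$. Their common traces form exactly the $n$-dimensional space $U_\A(x,\cdot)^{-1}\C^n$. One inclusion is Lemma \ref{lem:prop}. The other is Proposition \ref{prop:interp} with $f=-\A e$, $e\in\C^n$, and its complex conjugate. Thus the same linear equations give $U_\A$ up to left multiplication by a function of $x$, which is the gauge freedom of pairs.
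\end{Remark}

\section{The algorithm on the flat disc}\label{sec:alg}

Let $M$ be the unit disc in $\C$ and let $\Phi$ take values in $\mathfrak{so}(n)$. Write points of $\p SM$ as $(e^{i\beta},e^{i\theta})$, so that $\alpha(\beta,\theta)=(2\theta+\pi-\beta,\theta)$. Put $p=\operatorname{Im}(xe^{-i\theta})$. The ray from $x$ in direction $\theta$ exits at $\beta=\theta+\arcsin p$, and $X_\perp p=-1$. Since $C_\Phi$ is real we may take $h_-=\overline{h_+}$, and Theorem \ref{thm:inv} becomes the following procedure.
\begin{enumerate}
\item Find $k(\beta,\theta)=\id+\sum_{l\ge1}k_l(\beta)e^{il\theta}$ in $H^3(\p SM)$ such that
\[
k(\beta,\theta)=C_\Phi(\beta,\theta)\,k(2\theta+\pi-\beta,\theta),\qquad \operatorname{Im}k(\theta+\arcsin p,\theta)=0 .
\]
\item Return
\[
\Phi(x)=\frac1{2\pi}\int_0^{2\pi}\big(k^T\operatorname{Im}\p_\beta k\big)(\theta+\arcsin p,\theta)\,\frac{d\theta}{\sqrt{1-p^2}} .
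\]
\end{enumerate}
Imaginary parts are taken entry by entry.

As an illustration, let $\Phi$ be constant and $x=0$. Then $C_\Phi=\exp(-2\cos(\theta-\beta)\Phi)$, and $k=\exp(-e^{i(\theta-\beta)}\Phi)$ solves Step 1. On $\beta=\theta$ we have $k=e^{-\Phi}$ and $\p_\beta k=i\Phi e^{-\Phi}$. Step 2 returns $\Phi$, however many turns the spin has made. We have not carried out numerical experiments.

\section{Proofs}

\subsection{Preliminaries and quoted results}\label{sec:prelim}

The operators $\eta_\pm=\frac12(X\pm iX_\perp)$ map $\Omega_k$ to $\Omega_{k\pm1}$. In particular $\varpi:=\lambda^{-1}X\lambda$ lies in $\Omega_{-1}\oplus\Omega_1$. We use four known facts about simple surfaces.

\medskip
\noindent\textbf{(A)} \cite[Ch.~3]{PSU23} The function $\tau$ is continuous, smooth off $\p_0SM$, and satisfies $\tau\lesssim\mu$ on $\p_+SM$. The map $\alpha$ is a smooth involution preserving $|\mu|d\Sigma^2$. It equals $\varphi_{\tilde\tau}$ for a smooth function $\tilde\tau=2\mu/\kappa_{\p M}+O(\mu^2)$ on $\p SM$, where $\kappa_{\p M}>0$ is the curvature of $\p M$.

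\smallskip
\noindent\textbf{(B)} \cite{PU} If $h\in C^\infty(\p SM)$ and $h\circ\alpha=h$, then $Rh\in C^\infty(SM)$.

\smallskip
\noindent\textbf{(C)} \cite[Theorem 1.3 and Proposition 3.1]{BP} Every matrix $\A\in\Omega_{\ge-1}$ has a \emph{holomorphic integrating factor}: an invertible $F$ with $F,F^{-1}\in\Omega_{\ge0}$ and $(X+\A)F=0$. The map $X:\Omega_{\ge0}\to\Omega_{\ge-1}$ has a right inverse $L$ with $\|Lf\|_{H^r}\lesssim\|f\|_{H^{r+1}}$ for every integer $r\ge0$.

\smallskip
\noindent\textbf{(D)} The Pestov identity with boundary terms \cite[Section 5.3]{MNP}, with zero attenuation, gives $c,c'>0$ such that all $u\in C^\infty(SM)$ satisfy
\[
c\|XVu\|_{L^2}^2+\|Xu\|_{L^2}^2-\|VXu\|_{L^2}^2\le c'\|u\|^2_{H^1(\p SM)} .
\]

Let $\A\in\Omega_{\ge-1}$ and take $F$ as in (C). Then $U_\A=F\,R(F^{-1})$, and $C_\A=F(F^{-1}\circ\alpha)$ on all of $\p SM$. So $C_\A$ is smooth. On $\p_+SM$ we have $\det C_\A=\exp\int_0^\tau\operatorname{tr}\A(\varphi_t)\,dt$, and the exponent vanishes on $\p_0SM$. Hence the data of a unitary pair are admissible.

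When $C\circ\alpha=C^{-1}$, the operator
\[
Jh=C\,(h\circ\alpha)
\]
is an involution. For $C=C_\A$, a continuous $k$ is the boundary value of a solution of $(X+\A)u=0$ exactly when $Jk=k$, and it suffices to check this on $\p_+SM$. The solution is
\begin{equation}\label{eq:sol}
u=U_\A\,Rk=F\,R(F^{-1}k).
\end{equation}
Here $F^{-1}k$ is $\alpha$-invariant, so $u$ is smooth if $k$ is. Smooth $J$-invariant functions are dense among the $J$-invariant functions in $H^s$: approximate, then apply $\frac12(1+J)$. By (B) and the closed graph theorem, for each $r$ there is therefore an $s(r)$, depending only on $(M,g)$ and $r$, such that
\begin{equation}\label{eq:reg}
\|u\|_{C^r(SM)}\lesssim\|k\|_{H^{s(r)}(\p SM)} .
\end{equation}

\subsection{The inversion formula -- proof of Theorem \ref{thm:inv}}

\begin{Lemma}\label{lem:prop}
Let $\A\in\Omega_{\ge-1}$ and $l\in\mathbb Z$. Every continuous solution of $(X+\A)u=0$ with boundary values in $H^2(\p SM)$ satisfies
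\[
\|\Pi_{<l}u\|_{L^2(SM)}\lesssim\|\Pi_{<l}u\|_{H^1(\p SM)} .
\]
If $\A$ is a pair, the same holds with $\Pi_{>l}$ in place of $\Pi_{<l}$.
\end{Lemma}

\begin{proof}
By density and \eqref{eq:sol} we may take $u$ smooth. Replacing $u$ by $\lambda^{-l}u$ and $\A$ by $\A+l\varpi$, we may take $l=0$. Write $u=Fw$ with $Xw=0$. Since $F$ and $F^{-1}$ are holomorphic,
\[
\Pi_{<0}u=\Pi_{<0}(F\,\Pi_{<0}w),\qquad \Pi_{<0}w=\Pi_{<0}(F^{-1}\Pi_{<0}u).
\]
It is therefore enough to prove the estimate for $q=\Pi_{<0}w$.

As $Xq=-X\Pi_{\ge0}w$, the function $Xq$ has only the modes $-1$ and $0$. Thus $\|VXq\|\le\|Xq\|$, and (D) gives $\|XVq\|\lesssim\|q\|_{H^1(\p SM)}$. Integration along geodesics and Santal\'o's formula give $\|Vq\|\lesssim\|XVq\|+\|Vq\|_{L^2(\p SM)}$. Finally $\|q\|\le\|Vq\|$. The last assertion follows by complex conjugation.
\end{proof}

\begin{Proposition}[Interpolation on a fibre]\label{prop:interp}
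Let $\A,f\in\Omega_{\ge-1}$. For each $x\in M$ there is $u^x\in\Omega_{\ge0}$ with
\[
(X+\A)u^x=f,\qquad u^x|_{S_x}=0 .
\]
The family $(u^x)_{x\in M}$ can be chosen bounded in $C^\infty(SM)$.
\end{Proposition}

\begin{proof}
Conjugating by $F$ reduces the claim to $\A=0$ and scalar $f$. Put $y=Lf$. It suffices to find a bounded family $w^x\in\Omega_{\ge0}$ with $Xw^x=0$ and $w^x=y$ on $S_x$, for then $u^x=y-w^x$ will do.

Identify $T_xM$ with $\C$ by means of $\lambda$. Let $\xi=re^{i\psi}=\exp_x^{-1}:M\to\C$ be normal coordinates. For $(x',v)\in SM$ let $\omega(x',v)\in\C$ be the parallel transport of $v$ to $x$ along the geodesic from $x'$. Then $\omega\in\Omega_1$, $|\omega|=1$, and $\omega=\lambda$ on $S_x$. Both $\xi$ and $\omega$ are smooth jointly in $x$, because $M$ lies inside a slightly larger simple surface. Define real functions $t,p\in\Omega_{-1}\oplus\Omega_1$ by
\[
t+ip=\bar\xi\omega=re^{i\delta},
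\]
where $\delta$ is the angle from $\p_r$ to $v$. We claim that
\begin{equation}\label{eq:normal}
X\omega=ic_1p\,\omega,\qquad X\xi=\omega+ic_2p\,\xi,
\end{equation}
with real $c_1,c_2\in C^\infty(M)$ depending smoothly on $x$.

To see this, write $g=dr^2+r^2j^2d\psi^2$, where $j>0$ is the area density in normal coordinates. The Jacobi equation gives
\[
j(\xi)=1-r^2\int_0^1(1-\nu)\nu\,(K_gj)(\nu\xi)\,d\nu,
\]
with $K_g$ the Gauss curvature. Hence $c_2=(j^{-1}-1)/r^2$ is smooth. Since $Xr=\cos\delta$ and $X\psi=\sin\delta/(rj)$, we get $X\xi=e^{i\psi}(\cos\delta+ij^{-1}\sin\delta)$, which is the second identity.

Next, $X\omega=i\vartheta\omega$ for a real $1$-form $\vartheta$ that vanishes on radial vectors. If $d\vartheta=c_0\,d\xi_1\wedge d\xi_2$, the homotopy formula of the Poincar\'e lemma gives
\[
\vartheta=\Big(\int_0^1\nu\,c_0(\nu\xi)\,d\nu\Big)\,r^2d\psi .
\]
As $r^2X\psi=p/j$, the first identity follows.

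By \eqref{eq:normal}, $X(\bar\xi\omega)=1+i(c_1-c_2)p\,\bar\xi\omega$, and so $Xp=(c_1-c_2)tp$. The function $\rho=p\,\omega\in\Omega_0\oplus\Omega_2$ thus vanishes on $S_x$ and satisfies
\[
X\rho=\phi\rho,\qquad \phi=ic_1p+(c_1-c_2)t\in\Omega_{-1}\oplus\Omega_1 .
\]
Consequently $\rho e^{-L\phi}$ is holomorphic, vanishes on $S_x$, and is annihilated by $X$.

Let $y_x$ be the holomorphic function on the unit disc with boundary values $y|_{S_x}$. The functions $y_x(\omega)$ and $y_x'(\omega)$ lie in $\Omega_{\ge0}$, and $X(y_x(\omega))=ic_1y_x'(\omega)\rho$. Therefore
\[
w^x=y_x(\omega)-\rho\,e^{-L\phi}\,L\big(ic_1e^{L\phi}y_x'(\omega)\big)
\]
has the required properties. Boundedness in $x$ follows from the estimates for $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inv}]
\emph{Existence.} Proposition \ref{prop:interp} gives $q\in\Omega_{\ge0}$ with
\[
(X+\Phi+\varpi)q=-\lambda^{-1}\Phi,\qquad q|_{S_x}=0.
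\]
Then $u_+^x=\id+\lambda q$ solves $(X+\Phi)u^x_+=0$, equals $\id$ on $S_x$, and has $\Pi_{\le0}u_+^x=\id$. Doing the same for $\overline\Phi$ and conjugating gives a solution $u_-^x$ that equals $\id$ on $S_x$ and has $\Pi_{\ge0}u^x_-=\id$. By \eqref{eq:sol}, the functions
\begin{equation}\label{eq:exact}
h^x_\pm=u^x_\pm|_{\p SM}-\id
\end{equation}
solve \eqref{eq:L}. They are bounded in $C^\infty(\p SM)$ uniformly in $x$.

\emph{The formulas.} Let $(h_+,h_-)$ be any solution, and put $u_\pm=U_\Phi(\id+Rh_\pm)$. These solve the transport equation with boundary values $\id+h_\pm$. They are $C^1$ over $\Mint$, since $s\ge3$. Lemma \ref{lem:prop}, applied to $u_\pm-u^x_\pm$, gives
\[
\Pi_{\le0}u_+=\id=\Pi_{\ge0}u_-\qquad\text{on }SM .
\]
On $S_x$ we have $u_+=u_-$, so both equal $\id$ there. This is \eqref{eq:U}.

Any $C^1$ solution of $(X+\Phi)u=0$ satisfies $\eta_-u_1+\eta_+u_{-1}=-\Phi u_0$. Since $X_\perp=i(\eta_--\eta_+)$, it follows that
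\begin{equation}\label{eq:zero}
(X_\perp u)_0=-i\Phi u_0-2i\eta_+u_{-1}=i\Phi u_0+2i\eta_-u_1 .
\end{equation}
Use the first expression for $u_+$ and the second for $u_-$. This gives $(X_\perp(u_+-u_-))_0=-2i\Phi$. Now $u_+-u_-=U_\Phi R(h_+-h_-)$, and the second factor vanishes on $S_x$. Hence
\[
X_\perp(u_+-u_-)=U_\Phi\,X_\perp R(h_+-h_-)\qquad\text{on }S_x .
\]
Averaging over $S_x$ and using \eqref{eq:U} gives \eqref{eq:FBP}.
\end{proof}

\subsection{Perturbed data -- proof of Theorem \ref{thm:stab}}

Choose an integer $r$ with $1-3/r\ge\gamma$, and let $s_0=\max(3,s(r))$ with $s(r)$ from \eqref{eq:reg}. Constants below are independent of $x$, $\varepsilon$, $Q$ and $\widehat C$. The operator $J$ is formed with the true data $C_\Phi$.

\emph{Step 1: the minimiser almost solves \eqref{eq:L}.} The functions \eqref{eq:exact} are bounded in $C^\infty$. Truncating them at degree $Q\ge\varepsilon^{-\kappa}$ changes them by $O(\varepsilon)$ in $H^s$. As $H^s$ is an algebra, $\mathcal Q_x\lesssim\varepsilon^2$ at the truncation, and hence at the minimiser $(\hat h_+,\hat h_-)$. With $\hat k_\pm=\id+\hat h_\pm$ we obtain
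\[
\|\hat k_\pm\|_{H^s}\lesssim1,\qquad \|\hat k_\pm-J\hat k_\pm\|_{H^s(\p_+SM)}+\|R_x(\hat k_+-\hat k_-)\|_{L^2(S_x)}\lesssim\varepsilon .
\]
The function $\hat k_\pm-J\hat k_\pm$ changes sign under $J$, so it is $O(\varepsilon)$ in $H^s(\p SM)$. Thus $k_\pm=\frac12(\hat k_\pm+J\hat k_\pm)$ lies within $O(\varepsilon)$ of $\hat k_\pm$ in $H^s$. It is the boundary value of the solution $u_\pm=U_\Phi Rk_\pm$, which is bounded in $C^r(SM)$ by \eqref{eq:reg}.

\emph{Step 2: the solutions are almost one-sided.} Put $e_+=\Pi_{\le0}u_+-\id$ and $e_-=\Pi_{\ge0}u_--\id$. Lemma \ref{lem:prop}, applied to $u_\pm-u_\pm^x$, gives $\|e_\pm\|_{L^2(SM)}\lesssim\varepsilon$. We also have $\|u_+-u_-\|_{L^2(S_x)}\lesssim\varepsilon$. Interpolation with the bounds of order $r$ yields
\[
\|e_\pm\|_{C^1(SM)}\lesssim\|e_\pm\|_{H^3(SM)}\lesssim\varepsilon^\gamma,\qquad \|u_+-u_-\|_{H^1(S_x)}\lesssim\varepsilon^\gamma .
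\]
Since $u_+-\id=e_++\Pi_{>0}(u_+-u_-)+\Pi_{>0}e_-$, we get $u_\pm=\id+O(\varepsilon^\gamma)$ uniformly on $S_x$. For small $\varepsilon$ it follows that
\begin{equation}\label{eq:near}
(R_x\hat k_+)^{-1}=U_\Phi+O(\varepsilon^\gamma),\qquad R_x(k_+-k_-)=O(\varepsilon^\gamma).
\end{equation}
Moreover, \eqref{eq:zero} gives $(X_\perp(u_+-u_-))_0=-2i\Phi+O(\varepsilon^\gamma)$.

\emph{Step 3: backprojection.} Implicit differentiation of the exit time gives $|d\tau|\lesssim|R\mu|^{-1}$. Hence $|X_\perp Rh|\lesssim\|h\|_{C^1}|R\mu|^{-1}$ for every $h$. Since $U_\Phi=FR(F^{-1})$, also $|X_\perp U_\Phi|\lesssim|R\mu|^{-1}$. Together with \eqref{eq:near} and Step 1, this shows that on $S_x$
\[
(R\hat k_+)^{-1}X_\perp R(\hat k_+-\hat k_-)=X_\perp(u_+-u_-)+O\big(\varepsilon^\gamma|R\mu|^{-1}\big).
\]
Integrating over $S_x$ proves the estimate.

The function $R\mu$ is continuous and non-zero over $\Mint$. By Santal\'o's formula, applied at the exit points, and by (A),
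\[
\int_{SM}|R\mu|^{-2}=\int_{\p_+SM}\tau\mu^{-1}\,d\Sigma^2<\infty .
\]
The last assertion follows from the Cauchy--Schwarz inequality. \qed

\subsection{The range -- proof of Theorem \ref{thm:range}}

Throughout this section $C$ is admissible.

\subsubsection{Two projections that almost commute}

Parametrise $\p M$ by $\R/2\pi\mathbb Z$. Let $a:\p SM\to\R/2\pi\mathbb Z$ be the base point, and let $b=a\circ\alpha$ be the other end of the geodesic. Then $Vb\ne0$. Off $\p_0SM$ this is the absence of conjugate points, and on $\p_0SM$ it follows from the expansion of $\tilde\tau$ in (A). Orient the parametrisation so that $Vb>0$.

Since $Va=0$, the forms $da,db$ are a coframe. The dual vector fields $\p_a,\p_b$ commute, and their flows identify $\p SM$ with a flat torus. The field $\p_b$ is a positive multiple of $V$, and $\alpha$ exchanges $\p_a$ and $\p_b$. We now take $L^2(\p SM)$ with respect to the $\alpha$-invariant measure
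\[
|da\wedge db|=m\,d\Sigma^2 .
\]
This does not affect whether $D_C$ has closed range, and it makes $J$ unitary and self-adjoint.

The function $o=\exp(\frac12(\log m)_0+\Pi_{>0}\log m)$ is holomorphic together with its inverse, and $|o|^2=m$. So the orthogonal projection onto $\mathcal H$ is
\[
P=o^{-1}\Pi_{\ge0}\,o ,
\]
and it is bounded on every $H^s$. Put $P'=JPJ$. We call an operator \emph{smoothing} if it is bounded from $L^2$ to every $H^s$.

\begin{Lemma}\label{lem:comm}
The commutator $[P,P']$ is smoothing.
\end{Lemma}

\begin{proof}
Let $e_{j,k}$ be the characters of the flat torus, with $\p_ae_{j,k}=ije_{j,k}$ and $\p_be_{j,k}=ike_{j,k}$. Here $(j,k)$ runs over a lattice in $\R^2$. Let $P_0$ and $P_0'$ be the projections onto $k\ge0$ and $j\ge0$. They commute, and $P_0'=\alpha^*P_0\alpha^*$.

Let $\mathcal R$ be the class of operators that act on each fibre $S_x$, $x\in\p M$, by a kernel smooth in all variables, including $x$. Near the diagonal, the kernel of $\Pi_{\ge0}$ on a fibre is $\frac{i}{2\pi}(\theta-\theta'+i0)^{-1}d\theta'$ plus a smooth term, and elsewhere it is smooth. This form is preserved by increasing changes of parameter and by conjugation with smooth invertible matrix functions. Hence $P-P_0$ and $C^{-1}PC-P_0$ belong to $\mathcal R$.

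Operators in $\mathcal R$ are bounded on $L^2$. The class is stable under composition with $\p_b$ on either side and under commutation with $\p_a$. So $E=P-P_0$ satisfies
\[
|\langle Ee_{j,k},e_{j',k'}\rangle|\lesssim_l(1+|k|+|k'|+|j-j'|)^{-l}\qquad\text{for all }l .
\]
Since $P'=\alpha^*C^{-1}PC\alpha^*$, the operator $E'=P'-P_0'$ satisfies the same bound with the roles of $j$ and $k$ exchanged. Now
\[
[P,P']=[E,P_0']+[P_0,E']+EE'-E'E .
\]
An entry of $[E,P_0']$ vanishes unless exactly one of $j,j'$ is negative, and then $|j|+|j'|=|j-j'|$. So its entries decay rapidly in all four indices. The same holds for $[P_0,E']$. It also holds for $EE'$ and $E'E$, by multiplying the two bounds and summing over the middle index.
\end{proof}

Put $P^+=P$ and $P^-=1-P$, and define self-adjoint contractions
\[
B^\pm=\pm P^\pm JP^\pm,\qquad K^\pm=B^\pm-(B^\pm)^3 .
\]
From $PJ=JP'$ we get
\[
K^+=JP'P(1-P')P=-JP'[P,P']P,
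\]
so $K^+$ is smoothing. The same computation with $1-P$ shows that $K^-$ is smoothing. In particular both are compact, and the spectrum of $B^\pm$ in $(0,1)$ consists of eigenvalues.

For $h$ in the range of $P^\pm$ we have
\begin{equation}\label{eq:quad}
\|h\mp Jh\|^2=2\langle(1-B^\pm)h,h\rangle .
\end{equation}
Hence
\[
\mathcal N^\pm:=\ker(1-B^\pm)=\{h:\ P^\pm h=h,\ Jh=\pm h\},
\]
and $\mathcal N^+=\ker D_C$. Also, $D_C$ has closed range if and only if
\begin{equation}\label{eq:gap}
B^+\text{ has no eigenvalue in }(1-\delta,1),\text{ for some }\delta\in(0,1) .
\end{equation}

\subsubsection{Necessity in part (a)}

Let $C=C_\A$ for a unitary pair, and suppose that \eqref{eq:gap} fails. Then there are unit vectors $h_j\in\mathcal H$, orthogonal to $\mathcal N^+$, with $B^+h_j=(1-\varepsilon_j^2)h_j$ and $0<\varepsilon_j\to0$. Each $h_j$ is an eigenfunction of $K^+$ with eigenvalue comparable to $\varepsilon_j^2$. So $h_j=O(\varepsilon_j^{-2})$ in every $H^s$.

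We use the following consequence of interpolation twice. If a sequence is $O(\varepsilon_j^c)$ in $L^2$ for some $c>0$, and $O(\varepsilon_j^{-2})$ in every $H^s$, then it is $O(\varepsilon_j^{c/2})$ in every $H^s$.

By \eqref{eq:quad}, $\|h_j-Jh_j\|=\sqrt2\,\varepsilon_j$. So $h_j-Jh_j=O(\varepsilon_j^{1/2})$ in every $H^s$. Let $u_j$ solve $(X+\A)u_j=0$ with boundary values $\frac12(h_j+Jh_j)$. By \eqref{eq:reg}, $u_j=O(\varepsilon_j^{-2})$ in every $H^s(SM)$. By Lemma \ref{lem:prop}, $\Pi_{<0}u_j=O(\varepsilon_j^{1/2})$ in $L^2(SM)$. Hence $\Pi_{<0}u_j\to0$ in $C^\infty(SM)$, and so does
\[
f_j=(X+\A)\Pi_{\ge0}u_j=-(X+\A)\Pi_{<0}u_j\in\Omega_{\ge-1}.
\]
The function $\Pi_{\ge0}u_j-FL(F^{-1}f_j)$ is a holomorphic solution of the transport equation. Its boundary values lie in $\mathcal N^+$ and differ from $h_j$ by a term tending to zero in $L^2$. This contradicts the choice of $h_j$.

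\subsubsection{Sufficiency in part (a): solutions on the boundary}

Assume \eqref{eq:gap}. Then $B^-$ has the same gap. Indeed, suppose $B^-h=th$ with $h\ne0$ and $0<t<1$. The vector $h'=PJh=Jh+th$ is non-zero, and $B^+h'=P(h+tJh)=th'$.

Let $\mathcal S^\pm$ be the orthogonal projection onto $\mathcal N^\pm$.

\begin{Lemma}\label{lem:correct}
Let $h_l$ be smooth functions tending weakly to zero in $L^2$, with $Jh_l=\pm h_l$ and $(1-P^\pm)h_l\to0$ in $C^\infty$. Then $\mathcal S^\pm h_l$ is smooth, and $\mathcal S^\pm h_l-h_l\to0$ in $C^\infty$.
\end{Lemma}

\begin{proof}
We drop the signs. Put $\phi(t)=-1/(2-2t)$ for $t\ne1$, and $\phi(1)=0$. Because of the gap, $\phi$ is bounded on the spectrum of $B$. The functional calculus gives
\[
\mathcal S=\tfrac12(B+B^2)+K\phi(B).
\]
The last operator is compact from $L^2$ to every $H^s$, so $K\phi(B)h_l\to0$ in $C^\infty$. The hypotheses give $Bh_l-h_l\to0$ in $C^\infty$, and $B$ is continuous on $C^\infty$.
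\end{proof}

Let $\D$ be the open unit disc. A smooth holomorphic function on $SM$ or $\p SM$ extends smoothly to $M\times\overline\D$ or $\p M\times\overline\D$, by replacing $\lambda$ with $\zeta\in\overline\D$ in its Fourier series. We keep the same name for the extension.

\begin{Proposition}\label{prop:gen}
For some $q$ there are smooth holomorphic functions $W:\p SM\to\C^{n\times q}$ and $G:\p SM\to\C^{q\times n}$ such that
\[
W=C\,(W\circ\alpha),\qquad G\circ\alpha=GC,
\]
and both have rank $n$ at every point of $\p M\times\overline\D$.
\end{Proposition}

\begin{proof}
For a real $\chi\in C^\infty(\p M)$ and $l\in\mathbb N$ put
\[
y_l^+=e^{ila}\chi(a)\,\id,\qquad y_l^-=e^{-ila}\chi(a)\,m^{-1}\bar\lambda\,\id .
\]
Operators act on matrices column by column. The range of $P^-$ consists of the $\psi$ for which $m\psi$ has only negative modes, so $P^\pm y^\pm_l=y_l^\pm$.

The function $Jy^\pm_l$ is $e^{\pm ilb}$ times a fixed smooth function. For $k\ge0$ we have $V(lb+k\theta)\gtrsim l+k$. Integration by parts along the fibres therefore gives $(1-P^\pm)Jy_l^\pm\to0$ in $C^\infty$. All these sequences tend weakly to zero. By Lemma \ref{lem:correct} there are smooth matrices $W_l$ and $\Psi_l$, with columns in $\mathcal N^+$ and $\mathcal N^-$ respectively, such that
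\begin{equation}\label{eq:peak}
W_l-(y_l^++Jy_l^+)\to0,\qquad \Psi_l-(y_l^--Jy_l^-)\to0\qquad\text{in }C^\infty .
\end{equation}

Let $w=L(2\varpi)$. Then $X(\lambda^{-2}e^w)=0$, so $\lambda^{-2}e^w$ is $\alpha$-invariant on $\p SM$. Define
\[
G_l=\lambda^{-2}e^w\,\frac m\mu\,\Psi_l^*=e^w\,\frac{\bar\lambda m\Psi_l^*}{\lambda\mu}.
\]
On $\p_0SM$ we have $J\Psi_l=\Psi_l$, because $\alpha$ fixes this set and $C=\id$ there. So $\Psi_l$ vanishes on $\p_0SM$, and $G_l$ is smooth. The numerator $\bar\lambda m\Psi^*_l$ is holomorphic. On each fibre $\lambda\mu$ is a quadratic polynomial in $\lambda$ with both roots on the unit circle. Hence the smooth quotient $G_l$ is holomorphic. By (A), $m/\mu$ changes sign under $\alpha$, while $\Psi_l^*\circ\alpha=-\Psi_l^*C$. Thus $G_l\circ\alpha=G_lC$.

Fix $(x,\zeta)\in\p M\times\overline\D$. We show that $W_l$ and $G_l$ are invertible there for a suitable $\chi$ and large $l$, using \eqref{eq:peak}.
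\begin{itemize}
\item If $|\zeta|<1$, take $\chi=1$ and evaluate by the Poisson integral over $S_x$. The terms containing $e^{ilb}$ tend to zero. So both $e^{-ila}W_l$ and $e^{-ila}\bar\lambda m\Psi_l^*$ tend to $\id$ at $(x,\zeta)$.
\item If the point lies in $\p SM\setminus\p_0SM$, then $a\ne b$ there. Take $\chi(a)=1$ and $\chi(b)=0$. Then $y_l^\pm$ have constant non-zero modulus at the point, and $Jy_l^\pm$ vanish there.
\item If the point lies in $\p_0SM$, take $\chi=1$. There $e^{-ila}W_l\to2\,\id$ and $V\Psi_l=il(Vb)y_l^-+O(1)$. Since $V\mu\neq0$, the value of $G_l$ is a non-zero multiple of $(V\Psi_l)^*$.
\end{itemize}
By compactness, finitely many such matrices serve for all points. Place the $W_l$ side by side to form $W$, and stack the $G_l$ to form $G$.
\end{proof}

\subsubsection{Sufficiency in part (a): construction of the pair}

\emph{Step 1: a vector bundle.} Let $Z=M\times\overline\D$, with interior $Z^\circ=\Mint\times\D$, and put
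\[
\Xi=\p_{\bar z}+\zeta^2\p_z+(\p_{\bar z}\varrho-\zeta^2\p_z\varrho)\,\zeta\p_\zeta .
\]
On functions holomorphic in $\zeta$ we have $\Xi=\lambda e^\varrho X$ at $|\zeta|=1$. The fields $\Xi$ and $\p_{\bar\zeta}$ commute. Together with their conjugates they are independent for $|\zeta|<1$. By the Newlander--Nirenberg theorem they span the $(0,1)$ vectors of a complex structure on $Z^\circ$. This is the transport twistor space of \cite{BP}.

The matrix $GW$ is $\alpha$-invariant and holomorphic on $\p SM$. By (B) and Lemma \ref{lem:prop}, $f=R(GW)$ lies in $\Omega_{\ge0}$. Its extension to $Z$ satisfies $\p_{\bar\zeta}f=0$. It also satisfies $\Xi f=0$, since $\Xi f$ is holomorphic in $\zeta$ and vanishes at $|\zeta|=1$.

The rank of $f$ is $n$ on $\p M\times\overline\D$. It is also $n$ on $SM$, because every orbit meets $\p SM$. The minors of order $n+1$ vanish on $SM$, hence on $Z$. So $\Delta=\{\operatorname{rank}f<n\}$ is a compact, nowhere dense analytic subset of $Z^\circ$. Over $Z\setminus\Delta$ the image of $f$ is a smooth rank $n$ subbundle $E_0\subset\C^q$.

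To extend $E_0$ across $\Delta$, let $f^1,\dots,f^q$ be the columns of $f$. On $Z^\circ$ consider the kernel of the morphism of free sheaves
\[
\mathcal O^q\ni\xi\longmapsto(\xi\wedge f^{i_1}\wedge\dots\wedge f^{i_n})_{i_1<\dots<i_n}.
\]
This kernel is a second syzygy of a coherent sheaf on a complex surface. By Hilbert's syzygy theorem it is locally free. Off $\Delta$ it is the sheaf of holomorphic sections of $E_0$.

We obtain a smooth rank $n$ bundle $E\to Z$ and a bundle map $\iota:E\to\C^q$, both holomorphic over $Z^\circ$, such that $\iota$ identifies $E$ with $E_0$ off $\Delta$. Each restriction $E_x=E|_{\{x\}\times\overline\D}$ carries a $\bar\p$-operator, smooth up to the circle and smooth in $x\in M$.

\emph{Step 2: a frame.} Since $C$ is unitary, $GG^*$ is $\alpha$-invariant. So $\Gamma=R(GG^*)$ is smooth on $SM$, with $X\Gamma=0$. It is positive semidefinite with image $E_0$. Give $E|_{SM}$ the Hermitian metric for which a frame $S$, viewed as a $q\times n$ matrix, is orthonormal exactly when $SS^*=\Gamma$.

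A holomorphic bundle over $\overline\D$ with a metric on the circle has a holomorphic frame that is smooth up to the circle and orthonormal on it. This frame is unique up to a constant unitary matrix. See \cite[Ch.~8]{PrS} and \cite{Don}.

Such frames of $E_x$ can locally be chosen smoothly in $x$. Indeed, extend the frame at $x_0$ smoothly to nearby $x$, and seek a correcting matrix function $T$ on $\overline\D$ with $T(0)$ Hermitian. At $x_0$ and $T=\id$, the conditions on $T$ have linearisation
\[
\dot T\mapsto\big(\p_{\bar\zeta}\dot T,\ (\dot T+\dot T^*)|_{\p\D},\ \dot T(0)-\dot T(0)^*\big).
\]
This is the classical Schwarz problem, an isomorphism between H\"older spaces of each non-integer order. So the implicit function theorem applies.

These frames therefore form a smooth principal $U(n)$-bundle over the disc $M$. Choose a global section $\mathbf e$ and put $S=\iota\mathbf e:Z\to\C^{q\times n}$.

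\emph{Step 3: the pair.} Off $\Delta$, the bundle $E_0$ is locally spanned by $n$ columns of $f$, and these are annihilated by $\Xi$. So $\Xi S=S\,\mathbb B$ for a smooth matrix $\mathbb B$ on $Z\setminus\Delta$. Near a point of $\Delta$ write $\mathbf e=\mathbf e'T$, where $\mathbf e'$ is a holomorphic frame of $E$ on an open subset of $Z^\circ$. Then $\mathbb B=T^{-1}\Xi T$, so $\mathbb B$ extends smoothly to $Z$. Applying $\p_{\bar\zeta}$ to $\Xi S=S\,\mathbb B$ shows that $\mathbb B$ is holomorphic in $\zeta$. On $SM$ we therefore have
\[
XS=S\A,\qquad \A=e^{-\varrho}\bar\lambda\,\mathbb B\in\Omega_{\ge-1}.
\]
From $0=X(SS^*)=S(\A+\A^*)S^*$ we get $\A^*=-\A$. So the modes of $\A$ above $1$ vanish as well, and $\A$ is a unitary pair.

\emph{Step 4: its scattering data.} For $x\in\p M$, the matrix $G$ is itself a holomorphic frame of $E_x$, orthonormal on the circle. Hence $S=G\,k(a)$ on $\p SM$ for some $k\in C^\infty(\p M,U(n))$. Since $X(SU_\A)=0$, we have $SC_\A=S\circ\alpha=GC\,k(b)$ on $\p_+SM$. As $G$ is injective,
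\[
C_\A=k(a)^{-1}\,C\,k(b).
\]
Along a half circle $S_x\cap\p_+SM$, the point $a$ is fixed and $b$ goes once around $\p M$. Both $C$ and $C_\A$ are admissible, so $\det k$ has winding number zero. Thus $k$ extends to a smooth map $M\to U(n)$. Replacing $\mathbf e$ by $\mathbf ek^{-1}$ gives $C_\A=C$. This proves (a).

\subsubsection{Proof of part (b)}

Necessity follows from (a) and Theorem \ref{thm:inv}. Conversely, (a) gives a unitary pair $\A=A+\Psi$ with $C=C_\A$. For $x\in\Mint$ take a solution of \eqref{eq:L}, and put $u_\pm=U_\A(\id+Rh_\pm)$. By Lemma \ref{lem:prop}, $u_+$ is holomorphic and $u_-$ is antiholomorphic. Their zeroth modes $g_\pm$ are continuous on $M$, equal $\id$ on $\p M$, and satisfy
\[
(\eta_-+A_{-1})g_+=0,\qquad(\eta_++A_1)g_-=0\qquad\text{in }\Mint .
\]
The zeroth mode $F_0$ of a holomorphic integrating factor is an invertible solution of the first equation. So $F_0^{-1}g_+$ is a holomorphic function of $z$, and is determined by its boundary values. Hence $g_+$ does not depend on the point $x$ used to construct it. Nor does $g_-$.

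The second line of \eqref{eq:L} gives $g_+(x)=g_-(x)$, and this holds for every $x$. Therefore $(X+A)g_+=0$. Being parallel for a unitary connection and equal to $\id$ on $\p M$, the function $g_+$ is smooth on $M$ and unitary. The field $\Phi=g_+^{-1}\Psi g_+$ is skew-Hermitian and $U_\A=g_+U_\Phi$. So $C=C_\Phi$.

If $C$ is real, then $C_{\overline\Phi}=C_\Phi$, and Theorem \ref{thm:inv} gives $\overline\Phi=\Phi$. \qed

\subsection{Noisy data -- proof of Theorem \ref{thm:stat}}

The function $C_{\Phi_0}$ is bounded. So each of the $O(Q^2)$ empirical coefficients in \eqref{eq:pilot} has variance $O(1/N)$, and it is unbiased. The inequalities of Bernstein and Markov give $\|p\|_{H^s}\lesssim Q^{2s}\|p\|_{L^2}$ for $p$ in the span of the $e_j$ of degree at most $Q$. Since $C_{\Phi_0}$ is smooth on $\p_+SM$, its coefficients decay faster than any power of the degree. Hence, for every $l$,
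\[
E^N_{\Phi_0}\|\widehat C_N-C_{\Phi_0}\|_{H^s(\p_+SM)}\lesssim_l Q^{2s+1}N^{-1/2}+Q^{-l}.
\]
For large $l$ the right-hand side is $o(N^{-\eta'})$. So $\|\widehat C_N-C_{\Phi_0}\|_{H^s}\le\varepsilon$ with probability tending to one.

We also have $Q\ge\varepsilon^{-\kappa/\eta'}$. On this event, and for large $N$, Theorem \ref{thm:stab} bounds the error in either norm by a constant times $N^{-\gamma\eta'}$. This is $o(N^{-\eta})$. \qed

\begin{thebibliography}{99}

\bibitem{BN} J. Bohr, R. Nickl, On log-concave approximations of high-dimensional posterior measures and stability properties in non-linear inverse problems, arXiv:2105.07835.

\bibitem{BP} J. Bohr, G. P. Paternain, The transport Oka--Grauert principle for simple surfaces, \emph{J. \'Ec. polytech. Math.} 10 (2023), 727--769; arXiv:2108.05125.

\bibitem{BdM} L. Boutet de Monvel, Int\'egration des \'equations de Cauchy--Riemann induites formelles, \emph{S\'eminaire Goulaouic--Lions--Schwartz} 1974--1975, Exp. 9.

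\bibitem{DLS} N. M. Desai, W. R. B. Lionheart, M. Sales, M. Strobl, S. Schmidt, Polarimetric neutron tomography of magnetic fields: uniqueness of solution and reconstruction, \emph{Inverse Problems} 36 (2020), 045001.

\bibitem{Don} S. K. Donaldson, Boundary value problems for Yang--Mills fields, \emph{J. Geom. Phys.} 8 (1992), 89--122.

\bibitem{E} G. Eskin, On non-abelian Radon transform, \emph{Russ. J. Math. Phys.} 11 (2004), 391--408.

\bibitem{GL} I. M. Gelfand, B. M. Levitan, On the determination of a differential equation from its spectral function, \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 15 (1951), 309--360.

\bibitem{GN} P. Gupta, R. G. Novikov, Discrete non-abelian X-ray transforms, arXiv:2510.09611.

\bibitem{K} J. J. Kohn, The range of the tangential Cauchy--Riemann operator, \emph{Duke Math. J.} 53 (1986), 525--545.

\bibitem{MNP} F. Monard, R. Nickl, G. P. Paternain, Consistent inversion of noisy non-Abelian X-ray transforms, \emph{Comm. Pure Appl. Math.} 74 (2021), 1045--1099; arXiv:1905.00860.

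\bibitem{Na} A. I. Nachman, Global uniqueness for a two-dimensional inverse boundary value problem, \emph{Ann. of Math.} 143 (1996), 71--96.

\bibitem{No} R. G. Novikov, On determination of a gauge field on $\R^d$ from its non-abelian Radon transform along oriented straight lines, \emph{J. Inst. Math. Jussieu} 1 (2002), 559--629.

\bibitem{PS} G. P. Paternain, M. Salo, The non-Abelian X-ray transform on surfaces, arXiv:2006.02257.

\bibitem{PSU12} G. P. Paternain, M. Salo, G. Uhlmann, The attenuated ray transform for connections and Higgs fields, \emph{Geom. Funct. Anal.} 22 (2012), 1460--1489.

\bibitem{PSU23} G. P. Paternain, M. Salo, G. Uhlmann, \emph{Geometric Inverse Problems, with Emphasis on Two Dimensions}, Cambridge University Press, 2023.

\bibitem{PU} L. Pestov, G. Uhlmann, Two dimensional compact simple Riemannian manifolds are boundary distance rigid, \emph{Ann. of Math.} 161 (2005), 1093--1110.

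\bibitem{PrS} A. Pressley, G. Segal, \emph{Loop Groups}, Oxford University Press, 1986.

\bibitem{SU} M. Salo, G. Uhlmann, The attenuated ray transform on simple surfaces, \emph{J. Differential Geom.} 88 (2011), 161--187.

\end{thebibliography}

\end{document}
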